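# Nearly unbiased statistical decisions for Gaussian graphical model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the sample partial correlations is known to minimize an additive risk among exactly unbiased procedures for Gaussian graphical model selection. We determine how much the risk can be reduced when each edge test is allowed a bias $\varepsilon$. Let the dimension $p$ and the sample size $n>p$ satisfy $p/n\to\gamma$. For $\gamma=0$ the largest reduction per pair of vertices has order $\sqrt\varepsilon$. For $0<\gamma<1$ it equals $\gamma^{(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$, which tends to zero more slowly than any power of $\varepsilon$. For $\gamma=1$ an arbitrarily small bias can remove the whole risk at suitable models. Thus the optimality theorem extends to asymptotically unbiased procedures if and only if $\gamma<1$. The lower bound on the risk rests on a dimension-free form of completeness for the Wishart family. The matching tests are built from a regularized Fredholm determinant.

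## 1. Introduction

Gaussian graphical model selection is the problem of deciding from a sample which partial correlations of a Gaussian vector are nonzero. Methods based on multiple testing are surveyed in [8]. Kalyagin, Koldanov, Koldanov and Pardalos [13] treated the problem by the multiple decision theory of Lehmann [17]. Using the uniformly most powerful unbiased (UMPU) edge tests of [15], they proved that for $n>p$ one procedure, $\delta^{ou}$, minimizes a weighted sum of the expected numbers of false and missed edges among all unbiased procedures.

That theorem depends on the completeness of a sufficient statistic, and so it needs unbiasedness to hold exactly. In fixed dimension, optimality survives when unbiasedness is only asymptotic [6]. Less is known when $p$ is comparable to $n$. Efficiency theory is available over sparse parameter sets [11, 20], limits of testability without sparsity are studied in [4], and general bias–variance bounds for estimators are given in [7]. The closest construction is the $\ell$-test of Sengupta and Janson [21], which keeps the exact level and gains power under sparsity. To our knowledge, the amount of bias that such a gain requires has not been determined.

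We find the sharp trade-off between bias and risk in all three regimes of $p/n$ (Theorem 6). The case $p/n\to0$ is routine and is included for comparison. The main work concerns $p/n\to\gamma\in(0,1)$, where a lower bound and an example agree, including the constant in the exponent.

Several tools are borrowed. The mixture in Lemma 2 is a version of the device of Kiefer and Schwartz [14]. Rotation-averaged likelihood ratios and their relation to characteristic polynomials appear in [18]. Dividing the level between two tails according to a statistic that is independent of the test statistic under the null is the idea of [10, 21]. Polynomial estimates of inverse covariance functionals are used in [16], and regularized determinants are classical [22].

Section 2 fixes notation, and Section 3 reduces the problem to a single edge. Sections 4 and 5 bound the power of a nearly unbiased test. Section 6 constructs tests that attain the bound. Section 7 gives the main theorem, and Section 8 discusses its scope.

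## 2. Problem statement

Let $(X_1,\dots,X_p)$, $p\ge3$, be a nondegenerate Gaussian vector, and let $\theta$ denote its mean and covariance matrix. We observe $n>p$ independent copies. Write $\rho^{ij}$ for the partial correlation of $X_i,X_j$ given all other coordinates, and $r^{ij}$ for its sample version. The graph of the model consists of the pairs for which
$$h_{ij}:\ \rho^{ij}=0$$
is false.

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$, $q=p-2$ and $\nu=n-q$. The UMPU test $\varphi^{umpu}_{ij}$ has size $\alpha$ and rejects for large $|r^{ij}|$. The statistic $r^{ij}$ is distributed as an ordinary sample correlation from $\nu$ observations [2]. Hence, if $\nu\to\infty$ and $\sqrt\nu|\rho^{ij}|\to h\in[0,\infty]$, the power tends to
$$\pi(h)=\Phi(h-z)+\Phi(-h-z).$$

To study $h_{12}$, write the data matrix as $(Y,Z)$, where $Y=(Y_1,Y_2)$ is $n\times2$ and $Z$ is $n\times q$. Let $\Sigma$ be the covariance matrix of a row of $Z$. Let $\Pi$ be the projection onto the column space of $Z$, and let $\Pi^\perp=I-\Pi$. Put $\Theta_\rho=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$, and let $P_\rho$ be the law under which the rows are $N(0,\Theta_\rho\oplus I_q)$.

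We may translate the data, rescale $X_1$ and $X_2$, add linear functions of $(X_3,\dots,X_p)$ to them, and transform $(X_3,\dots,X_p)$ linearly. Invertible maps of this kind preserve $|\rho^{12}|$ and $|r^{12}|$, and they carry any model to $P_\rho$ with $\rho=|\rho^{12}|$. We call this the *canonical form*.

Unless stated otherwise, limits are taken as $n\to\infty$ with $p/n\to\gamma$, while $\varepsilon$ and the integer $k$ stay fixed. We pass to subsequences when convenient. Positive constants $c,C$ depend only on $\alpha$, $\gamma$ and a slack parameter $\beta$. We write $Pf$ for an expectation, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $L=\log(1/\varepsilon)$.

## 3. Multiple decision approach

A procedure $\delta$ consists of tests $\varphi_e$, possibly randomized, for the $M=p(p-1)/2$ pairs $e$. As in [13], a false edge costs $1-\alpha$ and a missed edge costs $\alpha$. For a graph $S$ this gives
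$$Risk(S,\theta;\delta)=(1-\alpha)\sum_{e\notin S}E_\theta\varphi_e+\alpha\sum_{e\in S}(1-E_\theta\varphi_e).$$
The procedure $\delta^{ou}$ consists of the UMPU tests. At the true graph its risk is at most $\alpha(1-\alpha)M$.

Call $\delta$ **$\varepsilon$-unbiased** if, for every $\theta$ with graph $S$ and every graph $S'$,
$$Risk(S,\theta;\delta)\le Risk(S',\theta;\delta)+\varepsilon\,|S\triangle S'|.$$
The case $\varepsilon=0$ is the unbiasedness of [13]. We study
$$\Gamma_{n,p}(\varepsilon)=\frac1M\sup\big[Risk(S,\theta;\delta^{ou})-Risk(S,\theta;\delta)\big],$$
where the supremum is over all $\varepsilon$-unbiased $\delta$ and all $\theta$, and $S$ is the graph of $\theta$. The theorem of [13] says that $\Gamma_{n,p}(0)=0$.

Call a test $\varepsilon$-unbiased if its rejection probability is at most $\alpha+\varepsilon$ under the hypothesis and at least $\alpha-\varepsilon$ under the alternative. By continuity, the lower bound then holds under the hypothesis too. Define
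$$\omega_{n,p}(\varepsilon)=\sup\{P_\rho\varphi-P_\rho\varphi^{umpu}_{12}:\ 0<\rho<1,\ \varphi\text{ is an }\varepsilon\text{-unbiased test of }h_{12}\}.$$

**Theorem 1.** *A procedure is $\varepsilon$-unbiased if and only if all its tests are, and*
$$\alpha\,\omega_{n,p}(\varepsilon)\le\Gamma_{n,p}(\varepsilon)\le\alpha\,\omega_{n,p}(\varepsilon)+\varepsilon.$$

**Proof.** Deleting $e$ from $S$ changes the risk by $E_\theta\varphi_e-\alpha$, and adding $e$ changes it by the opposite amount. This proves the first claim.

By the canonical form, an edge contributes at most $\alpha\omega_{n,p}(\varepsilon)$ to the difference of risks. A non-edge contributes at most $\varepsilon$.

Conversely, fix $\rho$ and an $\varepsilon$-unbiased test $\varphi$. The concentration matrix $(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ has all partial correlations equal to $-\rho$. For each pair, apply $\varphi$ after the transformation that puts this model in canonical form for that pair. At this model every pair contributes $\alpha(P_\rho\varphi-P_\rho\varphi_{12}^{umpu})$. ∎

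## 4. Approximate completeness of the Wishart family

**Lemma 1.** *For each $\beta\in(0,1)$ there is $R>2$ with the following property. If $f$ is holomorphic and bounded by $B\ge1$ on $|t|\le R$, and $|f|\le u\le1$ on $[1,2]$, then $|f|\le Bu^{1-\beta}$ on $|t|\le1$.*

**Proof.** The harmonic measure of $[1,2]$ in the slit disc of radius $R$ tends to one as $R\to\infty$, uniformly on $|t|\le1$. Apply the two-constants theorem [19]. ∎

Let $E_{m,\Sigma}$ denote expectation for a $q\times q$ Wishart matrix $W$ with $m$ degrees of freedom and scale $\Sigma$. By completeness, a bounded function whose expectations $E_{m,\Sigma}$ all vanish is zero almost everywhere. The next theorem is a quantitative substitute whose constants do not grow with $q$.

**Theorem 2.** *Let $0<\gamma<1$ and $0<\beta<1$. Let $g=g_n(W)$ satisfy $|g|\le1$ and $|E_{n-2,\Sigma}\,g|\le u\le1$ for all $\Sigma$. Put $v^2=E_{n,I}\,g^2$. Then for each fixed $k\ge C$ and all large $n$,*
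$$|E_{n,I}\,g|\le C^kk^{k/4}u^{1-\beta}+Ck\,\gamma^{k/2}v^{1-\beta}.$$

**Proof.** Averaging $g$ over orthogonal conjugations preserves the hypotheses and $E_{n,I}g$, and does not increase $v$. So assume that $g$ is invariant. Put $m=n-2$, $E=E_{m,I}$ and $(m)_j=m(m-1)\cdots(m-j+1)$.

*Step 1: an orthogonal expansion.* For $B\subseteq\{1,\dots,q\}$ let $D_B=\det W_B/(m)_{|B|}$, where $W_B$ is the principal submatrix. Let $D$ correspond to the full index set. Then $E_{n,I}g=E[gD]$.

Represent $W$ as the Gram matrix of $q$ independent Gaussian columns. By Gram–Schmidt, the conditional expectation of $D$ given the columns in $B$ is $D_B$. The Hoeffding decomposition of $D$ is therefore the orthogonal sum
$$D=\sum_A\ell_A,\qquad \ell_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}D_B .$$
Put $\ell_j=\sum_{|A|=j}\ell_A$.

Take $A=\{1,\dots,j\}$. For a small symmetric matrix $\Delta$ supported on $A\times A$, let $\Lambda_\Delta$ be the likelihood ratio of scale $I+\Delta$ to scale $I$. A Gaussian integral gives
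$$E[\Lambda_\Delta\Lambda_{\Delta'}]=\det(I-\Delta\Delta')^{-m/2}.\tag{1}$$
This formula holds for all small symmetric $\Delta,\Delta'$, whatever their supports.

Let $\partial$ be the gradient on symmetric $j\times j$ matrices for the trace inner product. The symmetric Cayley identity [5] states that
$$\det(\partial)(\det X)^s=s(s+\tfrac12)\cdots(s+\tfrac{j-1}2)(\det X)^{s-1}.\tag{2}$$
By (1) and (2), for small positive definite $\Delta'$ on $A\times A$, the statistic $\det(\partial)\Lambda_\Delta|_{\Delta=0}$ has expectation $2^{-j}(m)_j\det\Delta'$ under scale $I+\Delta'$. The expectation of $\ell_A$ is $\det\Delta'$. By completeness,
$$\ell_A=\frac{2^j}{(m)_j}\det(\partial)\Lambda_\Delta\big|_{\Delta=0}.\tag{3}$$

Multiplying (3) by $\ell_A$ and using (2) with $s=1$ gives $E\ell_A^2=(j+1)!/(m)_j$. Hence $E\ell_j^2\le(j+1)(q/m)^j$.

The variable $D$ is a product of $q$ independent normalized chi-square variables, each with at least $cn$ degrees of freedom. Its moments of any fixed negative order are therefore bounded. Hölder's inequality gives $Eg^2=E_{n,I}[g^2/D]\le Cv^{2(1-\beta)}$, and so
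$$\Big|E\Big[g\sum_{j>k}\ell_j\Big]\Big|\le Ck\gamma^{k/2}v^{1-\beta}.\tag{4}$$

*Step 2: a bound in the complex domain.* Let $1\le j\le k$ and $f(\Delta)=E[g\Lambda_\Delta]$. Define the norm
$$N(\Delta)=\max\{k^{1/4}\|\Delta\|,\ k^{-1/2}|\operatorname{tr}\Delta|\}.$$
Suppose $N(\Delta)\le1$, so that $\|\Delta\|_F^2\le\sqrt k$. Take $R$ from Lemma 1, and take $k$ so large that $R^2k^{-1/2}\le\gamma/4$.

The function $f(t\Delta)$ is holomorphic for $|t|\le R$. Since $g$ is invariant, we may average $\Lambda_{t\Delta}$ over conjugations. Then Cauchy–Schwarz and the analytic continuation of (1) give
$$|f(t\Delta)|^2\le E_U\det(I_j-|t|^2\Delta U\Delta U^T)^{-m/2},$$
where $U$ is the $j\times j$ corner of a Haar orthogonal $q\times q$ matrix.

The density of $U$ is proportional to $\det(I-UU^T)^{(q-2j-1)/2}$ [9, Ch. 7]. This expression is at most $\exp(-(q-2j-1)\|U\|_F^2/2)$, while the integrand is at most $\exp(m\gamma\|U\|_F^2/4)$. Dominated convergence therefore applies to $\sqrt q\,U$, whose entries become independent standard normal variables. Uniformly in $t$ and $\Delta$, the right side tends to
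$$\prod_{a,b}\Big(1-\frac{|t|^2d_ad_b}\gamma\Big)^{-1/2}\le\exp\Big(\frac{R^2(\operatorname{tr}\Delta)^2}{2\gamma}+\frac{R^4\|\Delta\|_F^4}{2\gamma^2}\Big)\le C^k,$$
where the $d_a$ are the eigenvalues of $\Delta$.

By hypothesis $|f(t\Delta)|\le u$ on $[1,2]$. Let $f_j$ be the homogeneous Taylor term of $f$ of degree $j$. Lemma 1, Cauchy's estimate and homogeneity give, for all $\Delta$ supported on $A\times A$,
$$|f_j(\Delta)|\le C^ku^{1-\beta}N(\Delta)^j.\tag{5}$$

*Step 3: the terms of low degree.* On homogeneous polynomials of degree $j$, the formula $\langle F_1,F_2\rangle=F_1(\partial)F_2$ defines an inner product. Let $X$ be a standard Gaussian element of the space of symmetric $j\times j$ matrices. Then $\langle f_j,f_j\rangle\le Ef_j(X)^2$, because the left side is the squared norm of the top Hermite component of $f_j(X)$. Also $\langle\det,\det\rangle=2^{-j}(j+1)!$ by (2).

The $L^{2j}$ norms of $\|X\|$ and $\operatorname{tr}X$ are at most $C\sqrt j$ and $Cj$. So the $L^{2j}$ norm of $N(X)$ is at most $Ck^{1/4}\sqrt j$. Invariance, (3), (5) and Cauchy–Schwarz now give
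$$|E[g\ell_j]|=\binom qj\frac{2^j}{(m)_j}|\langle\det,f_j\rangle|\le\frac{2^j\sqrt{(j+1)!}}{j!}\,C^ku^{1-\beta}(Ck^{1/4}\sqrt j)^j\le C^kk^{k/4}u^{1-\beta}.$$
Sum over $1\le j\le k$, and add $|E[g\ell_0]|\le u$ and (4). ∎

## 5. Power bound for individual hypotheses

For positive definite $2\times2$ matrices $\Theta,\Psi$, define a law $Q(\Theta,\Psi)$ as follows. The entries of $Z$ are independent standard normal. Given $Z$, the matrices $\Pi^\perp Y$ and $\Pi Y$ are independent centered Gaussian, with covariances $\Pi^\perp\otimes\Theta$ and $\Pi\otimes\Psi$. In particular $P_\rho=Q(\Theta_\rho,\Theta_\rho)$.

Let $Q_\Sigma(\Theta,\Psi)$ have the same conditional law given $W=Z^TZ$, but let $W$ be Wishart with $n-2$ degrees of freedom and scale $\Sigma$.

**Lemma 2.** *If $\Psi\succeq\Theta$, then $Q_\Sigma(\Theta,\Psi)$ is a mixture of laws of Gaussian samples, in each of which $(X_1,X_2)$ has conditional covariance $\Theta$ given the other coordinates.*

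**Proof.** Choose a $2\times2$ matrix $B$ with $BB^T=\Theta^{-1}-\Psi^{-1}$. For each $q\times2$ matrix $H$, the function
$$\exp\Big(-\tfrac12\big[\operatorname{tr}\Psi^{-1}Y^TY+\operatorname{tr}\Sigma^{-1}W+\|YB+ZH\|_F^2\big]\Big)$$
is proportional to the density of a Gaussian sample whose concentration matrix has leading block $\Theta^{-1}$. Its integral over $H$ is
$$(2\pi)^q(\det W)^{-1}\exp\Big(-\tfrac12\big[\operatorname{tr}\Psi^{-1}Y^T\Pi Y+\operatorname{tr}\Theta^{-1}Y^T\Pi^\perp Y+\operatorname{tr}\Sigma^{-1}W\big]\Big).$$
This is proportional to the density of $Q_\Sigma(\Theta,\Psi)$. By Tonelli's theorem the mixing measure is finite. ∎

**Theorem 3.** *The following bounds hold for all sufficiently small $\varepsilon$.*

*(a) If $\gamma=0$, then $\limsup\omega_{n,p}(\varepsilon)\le C\sqrt\varepsilon$.*

*(b) If $0<\gamma<1$ and $\sigma<2$ is fixed, then $\limsup\omega_{n,p}(\varepsilon)\le\gamma^{\sigma L/\log L}$.*

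**Proof.** We begin with (b). Choose $\beta$ with $2(1-\beta)^3/(1+\beta)>\sigma$, and put $k=\lfloor2(1-\beta)^3L/\log L\rfloor$.

Consider a sequence of $\varepsilon$-unbiased tests $\varphi$ and alternatives with $\sqrt\nu\rho\to h$. If $h=0$, the limiting gain in power is at most $\varepsilon$. If $h>C\sqrt k$, it is at most $1-\pi(h)\le\gamma^k$. So assume $0<h\le C\sqrt k$. Put
$$T=\nu^{-1/2}Y_1^T\Pi^\perp Y_2.$$
Under every $Q(I,\Psi)$ and $Q_\Sigma(I,\Psi)$, this statistic is independent of $(Z,\Pi Y)$ and has the same symmetric law. It has variance one and tends in law to $N(0,1)$.

*Step 1: level and slope.* Let $\Psi\succeq(1+\nu^{-1/2})I$, and put $F(x)=Q_\Sigma(\Theta_{x/\sqrt\nu},\Psi)\varphi$ for $|x|\le1$. Lemma 2 gives $F\ge\alpha-\varepsilon$ and $F(0)\le\alpha+\varepsilon$.

The parameter $x$ enters through $\nu$ independent bivariate normal vectors. Differentiating their density gives $|F''|\le C$ and $F'(0)=Q_\Sigma(I,\Psi)[\varphi T]$. Taylor's formula at $x=\pm\sqrt\varepsilon$ now yields
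$$|Q_\Sigma(I,\Psi)\varphi-\alpha|+|Q_\Sigma(I,\Psi)[\varphi T]|\le C\sqrt\varepsilon.\tag{6}$$

*Step 2: continuation to $\Psi=\Theta_\rho$.* Let $\Psi_s=\Theta_\rho/(1-s/\sqrt\nu)$. For large $n$, inequality (6) applies whenever $h+2\le s\le2(h+2)$.

The likelihood ratio of $\Psi_s$ to $\Psi_0$ has the form $(1-s/\sqrt\nu)^q\exp(s\chi^2_{2q}/(2\sqrt\nu))$, with the chi-square variable independent of $T$. For complex $s$ in a fixed bounded set, its $L^1$ norm is
$$\Big(\frac{|1-s/\sqrt\nu|}{1-\operatorname{Re}s/\sqrt\nu}\Big)^q\le e^{C|s|^2}.$$
Lemma 1 in the variable $s/(h+2)$ gives, for all $\Sigma$,
$$|Q_\Sigma(I,\Theta_\rho)\varphi-\alpha|+|Q_\Sigma(I,\Theta_\rho)[\varphi T]|\le C^k\varepsilon^{(1-\beta)/2}.\tag{7}$$

*Step 3: the Neyman–Pearson inequality with a remainder.* Put $Q=Q(I,\Theta_\rho)$, $\psi=\varphi-1\{|T|>z\}$ and $\bar h=\min(h,1)$. The usual local expansion of the bivariate normal likelihood gives $dP_\rho/dQ-e^{hT-h^2/2}\to0$ in $L^1(Q)$. Define
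$$a=e^{-h^2/2}\cosh hz,\qquad b=z^{-1}\tanh hz,\qquad \mathcal R(x)=e^{hx-h^2/2}-a(1+bx).$$
Then $a\le C$ and $b\le C\bar h$. The function $\mathcal R$ is convex, vanishes at $\pm z$, and satisfies $\mathcal R(0)\le-ca\bar h^2$. By convexity,
$$\psi\,\mathcal R(T)\le-ca\bar h^2\,|\psi|\,\big||T|-z\big|.$$

Let $m_1$ and $m_2$ be the conditional expectations of $|\psi|(1+|T|)$ and $|\psi|\,||T|-z|$ under $Q$, given $(Z,\Pi Y)$. Both are bounded. Separating the event $||T|-z|\le x$ gives $m_1\le Cm_2/x+Cx+o(1)$, uniformly in $0<x\le1$. Hence $m_1^2\le Cm_2+o(1)$, and
$$P_\rho\varphi-\pi(h)\le a\big(Q[\psi(1+bT)]-c\bar h^2Qm_1^2\big)+o(1).\tag{8}$$

*Step 4: use of Theorem 2.* Let $\Lambda=dP_0/dQ$ if $h\le1$, and $\Lambda=0$ otherwise. It is a function of $(Z,\Pi Y)$ and is independent of $Z$ under $Q$. It satisfies $Q(1-\Lambda)^2\le C\bar h^2$ and $Q[\psi\Lambda]\le\varepsilon+o(1)$. Set
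$$g(W)=Q[\psi(1-\Lambda+bT)\mid W].$$
By Cauchy–Schwarz, $g^2\le C\bar h^2Q[m_1^2\mid W]\le C$. With $v^2=Qg^2$, inequality (8) becomes
$$P_\rho\varphi-\pi(h)\le a\,(E_{n,I}g+\varepsilon-cv^2)+o(1).$$

By (7), and by Lemma 2 with $\Theta=\Psi=I$ for the term containing $\Lambda$, we have $|E_{n-2,\Sigma}g|\le C^k\varepsilon^{(1-\beta)/2}$ for all $\Sigma$ and all large $n$. Theorem 2, applied to $g/C$, gives
$$E_{n,I}g\le C^kk^{k/4}\varepsilon^{(1-\beta)^2/2}+Ck\gamma^{k/2}v^{1-\beta}.$$
By the choice of $k$, the first term is at most a fixed positive power of $\varepsilon$, and hence at most $\gamma^k$ for small $\varepsilon$. Maximizing over $v$, we obtain
$$\limsup\,(P_\rho\varphi-\pi(h))\le Ck^2\gamma^{k/(1+\beta)}.$$
This proves (b).

For (a), let $h<\infty$ and take $T=n^{-1/2}Y_1^TY_2$. The argument of Step 1, applied to $P_{x/\sqrt n}$, gives $|P_0\varphi-\alpha|+|P_0[\varphi T]|\le C\sqrt\varepsilon$. Since $\nu/n\to1$, Step 3 applies with $Q=P_0$ and bounds the gain by $C\sqrt\varepsilon+o(1)$. ∎

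## 6. Nearly unbiased tests for individual hypotheses

An orthogonal transformation of the rows removes the unknown mean and leaves $n-1$ independent centered observations. In this section we use these observations, call their number $n$, and put $\nu=n-q$. This changes none of the limits.

The matrix $A=Y^T\Pi^\perp Y$ is Wishart and independent of $(Z,\Pi Y)$, and $r^{12}=A_{12}/\sqrt{A_{11}A_{22}}$. Write $P_*$ for $P_\rho$ with $\rho=\nu^{-1/2}$.

**Lemma 3.** *Let $\gamma<1$. There are constants $\kappa_0,c_1>0$ with the following property. Let $g$ be a function of $(Z,\Pi Y,A_{11},A_{22})$ with $|g|\le1$ and $\limsup\sup_{\theta\in h_{12}}|E_\theta g|\le u$. Let $0<\kappa\le\kappa_0$ and $\kappa u\le\kappa_0\sqrt\varepsilon$. Then for large $n$ there is an $\varepsilon$-unbiased test $\varphi$, with rejection probability exactly $\alpha$ throughout $h_{12}$, such that*
$$P_*\varphi\ge\pi(1)+c_1\kappa P_*g-C\kappa^2+o(1).$$

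**Proof.** For small $x$, consider the test that rejects in the upper and lower tails of $r^{12}$ with null probabilities $\alpha/2+x$ and $\alpha/2-x$. When $\sqrt\nu\rho^{12}\to h$, its power tends to
$$\Phi(\Phi^{-1}(\alpha/2+x)+h)+\Phi(\Phi^{-1}(\alpha/2-x)-h).$$
The slope $s$ of this function at $h=0$ satisfies $ds/dx=2z$ at $x=0$. We may therefore index these tests by small $s$ and write their limiting power as $\pi(h,s)$. Taylor's formula gives, with $c_1=e^{-1/2}z^{-1}\sinh z$,
$$|\pi(h,s)-\pi(h)|\le C|s|,\qquad|\pi(h,s)-\pi(h)-hs|\le C|s|h^2,\qquad\pi(1,s)\ge\pi(1)+c_1s-Cs^2.$$

Let $\varphi$ use the data-dependent index $s=\kappa g$. Given $(Z,\Pi Y,A_{11},A_{22})$, the density of $r^{12}$ is proportional to
$$(1-r^2)^{(\nu-3)/2}\exp\big(-\sigma^{12}\sqrt{A_{11}A_{22}}\,r\big),$$
where $\sigma^{12}$ is the entry of the concentration matrix. So the null rejection probability is exactly $\alpha$. If $\sqrt\nu\rho^{12}\to h$ with $h$ finite, the conditional law of $\sqrt\nu r^{12}$ tends to $N(h,1)$. Hence $E_\theta\varphi=E_\theta\pi(h,\kappa g)+o(1)$, which gives the bound at $P_*$.

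It remains to bound the power from below along an arbitrary sequence of models. If $|h|=\infty$, the power tends to one. If $1<|h|<\infty$, it is at least $\pi(1)-C\kappa+o(1)>\alpha$.

Let $|h|\le1$. Setting the conditional covariance of $X_1,X_2$ to zero changes the law of the sample by at most $C|h|+o(1)$ in total variation. Thus $|E_\theta g|\le u+C|h|+o(1)$. Since $\pi(h)\ge\alpha+ch^2$,
$$\liminf E_\theta\varphi\ge\alpha+(c-C\kappa)h^2-\kappa u|h|\ge\alpha-\varepsilon/2,$$
provided $\kappa_0$ is small. ∎

We now need a statistic $g$ whose mean is much smaller throughout $h_{12}$ than at $P_*$.

Let $0<\gamma\le1$. Write $Z=G\Sigma^{1/2}$, where $G$ has independent standard normal entries. Put
$$V=Z^TZ/n,\qquad V_0=G^TG/n,\qquad\Delta=\Sigma-I,\qquad\tau_j=\operatorname{tr}\Delta^j.$$
Define shifted Chebyshev polynomials $f_j,u_j$ by
$$D_t(x)=(1+t)(1+\gamma t)-tx,\qquad-\log D_t(x)=\sum_{j\ge1}f_j(x)\frac{t^j}j,\qquad\frac1{D_t(x)}=\sum_{j\ge0}u_j(x)t^j .$$
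Put $\xi_j=\operatorname{tr}f_j(V)-E\operatorname{tr}f_j(V_0)$, and let $\xi_j^0$ be the same statistic computed from $V_0$.

We use three classical facts [1, 3, 12].

- The norm $\|V_0\|$ has bounded moments.
- The spectral distribution of $V_0$ tends to the Marchenko–Pastur law $\mu$ on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.
- The variables $\xi_1^0,\dots,\xi_k^0$ tend jointly to independent $N(0,2j\gamma^j)$ variables. This is the central limit theorem for real Wishart traces, written in the Chebyshev basis.

The measure $x\,d\mu$ is a semicircle law, and the $u_j$ are its monic orthogonal polynomials. Consequently
$$\int xu_j\,d\mu=1\{j=0\},\qquad\int xu_j^2\,d\mu=\gamma^j,\qquad\int u_j\,d\mu=(-\gamma)^j.\tag{9}$$
The last identity follows from the first by integrating $D_t(x)/D_t(x)=1$.

**Lemma 4.** *(a) If $|\tau_1|+\tau_2\to\infty$, then $|\xi_1|+|\xi_2|\to\infty$ in probability.*

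*(b) If $|\tau_1|+\tau_2$ is bounded, then for fixed $j$ and deterministic unit vectors $x,y$,*
$$\xi_j=\tau_j+\xi_j^0+o_P(1),\qquad n^{-1}x^TG^Tu_j(ZZ^T/n)\,Gy=x^T\Delta^jy+o_P(1).$$

**Proof.** (a) The statistic $\xi_1=\operatorname{tr}V-q$ has mean $\tau_1$ and variance at most $C(1+\tau_2/n)$. The statistic
$$\xi_2+2\gamma\xi_1=\|V-I\|_F^2-q(q+1)/n$$
has mean at least $\tau_2-4|\tau_1|$. Note that $\|V-I\|_F\le\|V_0\|\|\Sigma\|_F+\sqrt q$. By the Gaussian Poincaré inequality, its variance is at most
$$16n^{-1}\|\Sigma\|^2E\big[\|V_0\|\,\|V-I\|_F^2\big]\le C(1+\tau_2)(1+\tau_2/n).$$
Suppose that both statistics lie in a fixed interval with probability bounded away from zero. Chebyshev's inequality gives first $|\tau_1|=O(1+\sqrt{\tau_2/n})$, and then $\tau_2=O(1)$.

(b) Let $B=tV_0D_t(V_0)^{-1}$. Since $D_t(\Sigma V_0)=(I-\Delta B)D_t(V_0)$, we have the identities of formal power series
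$$\sum_{j\ge1}(\xi_j-\xi_j^0)\frac{t^j}j=\sum_{l\ge1}\frac{\operatorname{tr}(\Delta B)^l}{l},\qquad\frac1nG^TD_t(ZZ^T/n)^{-1}G=\frac1t\sum_{l\ge0}(B\Delta)^lB.\tag{10}$$
By (9), the coefficient of $t^j$ in $B$ is $(1\{j=1\}+o_P(1))I+B_j$, where $B_j$ is traceless and $\|B_j\|=O_P(1)$.

Condition on the spectrum of $V_0$. The $B_j$ are then conjugates of fixed matrices by one Haar matrix, and they have mean zero. A function on $SO(q)$ with Frobenius Lipschitz constant $K$ has variance at most $CK^2/q$ [1, Section 4.4]. Hence
$$E(\operatorname{tr}HB_j)^2\le C\|H\|_F^2\|B_j\|^2/q$$
for deterministic $H$. It follows that $\operatorname{tr}HB_j$ and $\|H^TB_jH'\|_F$ are $o_P(1)$ whenever $H,H'$ have bounded Frobenius norms.

Also $\operatorname{tr}\Delta B_i\Delta B_j=o_P(1)$. Indeed, its Lipschitz constant is $O_P(1)$. In a basis diagonalizing $\Delta$, its conditional mean is
$$(\tau_1^2-\tau_2)E[(B_i)_{12}(B_j)_{12}]+\tau_2E[(B_i)_{11}(B_j)_{11}]=O_P(1/q).$$

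Now expand a fixed coefficient in (10). Each term containing some $B_j$ is $o_P(1)$ by these bounds. For a trace with $l\ge3$, use the bound $\|\Delta B_j\Delta\|_F\|\Delta\|_FO_P(1)$. We may therefore replace $B$ by $tI$, which gives the claim. ∎

Now let $0<\gamma<1$. Write $[t^k]$ for the coefficient of $t^k$, and define
$$\eta_j=\frac{\nu\,Y_1^T\Pi\,u_j(ZZ^T/n)\,Y_2}{\sqrt{nA_{11}A_{22}}},\qquad\zeta_i=\sqrt n\Big(\frac{\nu|\Pi Y_i|^2}{qA_{ii}}-1\Big),$$
$$F=(-1)^k[t^k]\Big\{\Big(\sum_{j=0}^k\eta_jt^j\Big)\exp\Big(-\sum_{j=3}^k\frac{\xi_jt^j+\gamma^jt^{2j}}j\Big)\Big\}.$$
Let $\chi$ be the indicator that $|\xi_1|,|\xi_2|,|\zeta_1|,|\zeta_2|$ are all at most one. Put $H=\gamma^{k/2}\exp(k^{2/3})$ and
$$g=\chi\cdot\max\{-1,\min(1,F/H)\}.\tag{11}$$
This is a function of $(Z,\Pi Y,A_{11},A_{22})$.

Under the hypothesis, the first factor in $F$ estimates an entry of a resolvent. The second estimates a determinant that cancels its poles. Under $P_*$ one pole remains.

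**Lemma 5.** *For every sufficiently large fixed $k$, the statistic (11) satisfies*
$$\limsup\sup_{\theta\in h_{12}}|E_\theta g|\le C^kk^{-k/4},\qquad\liminf P_*g\ge c\,\gamma^{k/2}\exp(-k^{2/3}).$$

**Proof.** *Step 1: the limit under the hypothesis.* Take any sequence of null models. By scale invariance we may write $Y_i=Gb_i+e_i$, where $e_1,e_2,G$ are independent and standard normal. Put $\lambda_i=\sqrt n|b_i|^2$ and $\lambda=\max(\lambda_1,\lambda_2)$.

If $\lambda_i\to\infty$, then $\zeta_i\to\infty$ in probability. By this and Lemma 4(a), either $E_\theta g\to0$, or we may assume that $\tau_1,\tau_2,\lambda_1,\lambda_2$ converge. In the latter case Lemma 4(b) and expansion of the quadratic forms give
$$\zeta_i=\lambda_i/\gamma+\zeta_i^0+o_P(1),\qquad\eta_j=\sqrt n\,b_1^T\Delta^jb_2+\eta_j^0+o_P(1).$$
Here $\zeta_i^0$ is $\zeta_i$ computed from $e_i$, and $\eta_j^0=n^{-1/2}e_1^T\Pi u_j(ZZ^T/n)e_2$. The cross terms have conditional variance $O_P(|b_i|^2)$ and vanish.

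The variables $\zeta_1^0,\zeta_2^0,Z$ are independent, and the $\zeta_i^0$ are asymptotically centered normal. Given $Z$, the variable $\eta_j^0$ is a Gaussian bilinear form with variance $n^{-1}\operatorname{tr}u_j(V)^2$. By Lemma 4(b) and (9), this variance tends to $\gamma\int u_j^2d\mu\le C\gamma^j$.

Pass to a joint limit in law of $(\xi^0,\zeta^0,\eta^0)$, keeping the notation. The limit has three properties.

- All the $\xi_j^0$ and $\zeta_i^0$ are independent centered normal variables.
- By Gaussian hypercontractivity and Fatou's lemma, $\|\eta_j^0\|_{L^s}\le Cs\gamma^{j/2}$ for $s\ge2$.
- The joint law is unchanged by $\eta^0\mapsto-\eta^0$, because we may change the sign of $e_1$.

Let $d_a$ be the eigenvalues of $\Delta$. Define the entire functions
$$J(t)=\prod_a(1-td_a)e^{td_a+t^2d_a^2/2},\qquad K(t)=\sqrt n\,J(t)\,b_1^T(I-t\Delta)^{-1}b_2.$$
Near zero, $J(t)=\exp(-\sum_{j\ge3}\tau_jt^j/j)$. The inequalities $|(1-x)e^x|\le e^{|x|^2/2}$ and $|e^x|\le2e^{|x|^2/2}$ give
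$$|J(t)|\le e^{\tau_2|t|^2},\qquad|K(t)|\le2\lambda e^{\tau_2|t|^2}.\tag{12}$$
By Montel's theorem we may pass to limits of $J$ and $K$ as well. The limit of $F$ is then
$$(-1)^k[t^k]\Big\{\mathcal E(t)\Big(K(t)+J(t)\sum_{j=0}^k\eta_j^0t^j\Big)\Big\},\qquad\mathcal E(t)=\exp\Big(-\sum_{j=3}^k\frac{\xi_j^0t^j+\gamma^jt^{2j}}j\Big).\tag{13}$$
The function $g$ is bounded and almost surely continuous at the limit. So it suffices to compute with the limiting variables.

*Step 2: the mean before truncation.* We have $E\mathcal E(t)=1$, and $\mathcal E$ is independent of $\chi$. By symmetry, the terms containing $\eta^0$ have mean zero. Hence
$$E[\chi F]=(-1)^k\,E\chi\cdot[t^k]K(t).\tag{14}$$
Normal tail bounds give $E\chi\le C\exp(-c\tau_2^2-c\lambda^2)$. Apply Cauchy's estimate and (12) on the circle $|t|=k^{1/4}$. This gives
$$|E[\chi F]|\le C\lambda\,k^{-k/4}\exp(\tau_2\sqrt k-c\tau_2^2-c\lambda^2)\le C^kk^{-k/4}.$$

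*Step 3: truncation.* On the circle $|t|=\gamma^{-1/2}$, the variable $\log|\mathcal E(t)|$ is normal, with mean at most $\log k$ and variance at most $2\log k$. Thus $\|\mathcal E(t)\|_{L^s}\le k^{s+1}$.

Take $s=\sqrt k$. Cauchy's formula on this circle and Hölder's inequality give
$$\|F\|_{L^{2s}}\le\gamma^{k/2}k^{4s+1}e^{\tau_2/\gamma}(2\lambda+Csk).$$
Therefore, uniformly in $\tau_2$ and $\lambda$,
$$E|g-\chi F/H|\le(E\chi)^{1/2}\|F/H\|_{L^{2s}}^s\le\exp(-k^{7/6}+Ck\log k)\le k^{-k}\tag{15}$$
for large $k$. Together with Step 2 and $1/H\le C^k$, this proves the first claim.

*Step 4: the alternative.* Under $P_*$ we have $\Delta=0$, $Y_1=e_1$ and $Y_2=\rho e_1+\sqrt{1-\rho^2}\,e_2$, where $\sqrt n\rho\to(1-\gamma)^{-1/2}$. By (9),
$$\zeta_i=\zeta_i^0+o_P(1),\qquad\eta_j=(1-\gamma)^{-1/2}\gamma(-\gamma)^j+\eta_j^0+o_P(1).$$
So (13) holds with $J=1$ and $K(t)=\gamma(1-\gamma)^{-1/2}/(1+\gamma t)$. This $K$ is holomorphic and bounded on $|t|\le\gamma^{-1/2}$, so (15) still holds. Now $E\chi$ is a positive constant, and (14) gives $E[\chi F]\ge c\gamma^k$. ∎

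**Theorem 4.** *The following bounds hold for all sufficiently small $\varepsilon$.*

*(a) If $\gamma=0$, then $\liminf\omega_{n,p}(\varepsilon)\ge c\sqrt\varepsilon$.*

*(b) If $0<\gamma<1$ and $\sigma>2$ is fixed, then $\liminf\omega_{n,p}(\varepsilon)\ge\gamma^{\sigma L/\log L}$.*

*Both are attained by nonrandomized tests with null rejection probability exactly $\alpha$.*

**Proof.** For (a), apply Lemma 3 with $g=1$ and $\kappa=\kappa_0\sqrt\varepsilon$.

For (b), choose $\sigma'\in(2,\sigma)$ and $k=\lceil\sigma'L/\log L\rceil$. For small $\varepsilon$ we have $C^kk^{-k/4}\le\sqrt\varepsilon$. Apply Lemma 3 to the statistic (11), with $\kappa$ a small constant multiple of $\gamma^{k/2}\exp(-k^{2/3})$. By Lemma 5, the limiting gain is at least $c\gamma^k\exp(-2k^{2/3})\ge\gamma^{\sigma L/\log L}$. ∎

**Theorem 5.** *If $\gamma=1$, then $\omega_{n,p}(\varepsilon)\to1-\alpha$ for every $\varepsilon>0$.*

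**Proof.** Let $\rho=(n\nu)^{-1/4}$, so that $\sqrt n\rho\to\infty$ and $\sqrt\nu\rho\to0$. The power of the UMPU test at $P_\rho$ tends to $\alpha$.

Fix $0<\beta<\varepsilon$, a large $R$, and a large even $k$. Let $\psi$ be the indicator that all of the following hold:

1. $|\xi_1|+|\xi_2|\le R$;
2. $\sum_{j=2}^k(-1)^j\xi_j/j\le\frac12\log k$;
3. $|Z^TY_i|^2/|Y_i|^2\le q+R\sqrt n$ for $i=1,2$;
4. $|Y_1^TY_2|\ge\frac12\rho|Y_1||Y_2|$.

Under $P_\rho$, the sum in condition 2 is asymptotically centered normal with variance at most $2\log k$. The statistics in condition 3 are $\chi^2_q$. Hence $\liminf P_\rho\psi\ge1-\beta$ for large $R$ and $k$.

Consider any sequence of null models. By Lemma 4(a) and condition 1, we may assume that $|\tau_1|+\tau_2$ is bounded.

Suppose first that the smallest eigenvalue of $\Sigma$ is at most $1/k$. The polynomial $\sum_{j=2}^k(-x)^j/j$ is nonnegative on $(-1,\infty)$, since its derivative $x(1+x^{k-1})/(1+x)$ has the sign of $x$. On $(-1,-1+1/k]$ it is at least $\log k-2$. Hence $\sum_{j=2}^k(-1)^j\tau_j/j\ge\log k-2$. By Lemma 4(b), condition 2 has limiting probability at most $\beta$ if $k$ is large.

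Suppose instead that $\Sigma\succeq I/k$. Scale $X_1,X_2$ to unit variance, and let $s_i$ be the covariance of $(X_3,\dots,X_p)$ with $X_i$. The hypothesis gives
$$|\operatorname{cov}(X_1,X_2)|=|s_1^T\Sigma^{-1}s_2|\le k\max_i|s_i|^2.$$
If $\sqrt n\max_i|s_i|^2$ is bounded, condition 4 fails with probability tending to one. Otherwise we may assume that $\sqrt n|s_i|^2\to\infty$ for some $i$. Given $Y_i$, the vector $Z^TY_i/|Y_i|$ is $N(|Y_i|s_i,\Sigma-s_is_i^T)$. Its squared length is $q+|Y_i|^2|s_i|^2+O_P(\sqrt n)$, so condition 3 fails with probability tending to one.

Thus $\psi$ has size at most $\varepsilon$ for large $n$, and $\max(\varphi_{12}^{umpu},\psi)$ is $\varepsilon$-unbiased. Its limiting gain is at least $1-\alpha-\beta$. Let $\beta\to0$. No gain exceeds $1-\alpha$, because the UMPU test is unbiased. ∎

## 7. Nearly unbiased multiple decision procedures

We can now state the main result.

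**Theorem 6.** *Fix $0<\alpha<1$, and let $n\to\infty$ with $p<n$ and $p/n\to\gamma$. Let $\Gamma(\varepsilon)$ denote either the upper or the lower limit of $\Gamma_{n,p}(\varepsilon)$.*

*(a) If $\gamma=0$, then $c\sqrt\varepsilon\le\Gamma(\varepsilon)\le C\sqrt\varepsilon$ for small $\varepsilon$.*

*(b) If $0<\gamma<1$, then as $\varepsilon\to0$,*
$$\Gamma(\varepsilon)=\gamma^{(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}.$$

*(c) If $\gamma=1$, then $\Gamma(\varepsilon)=\alpha(1-\alpha)$ for every $\varepsilon>0$.*

*In particular, $\Gamma_{n,p}(\varepsilon_n)\to0$ for every sequence $\varepsilon_n\to0$ if and only if $\gamma<1$.*

**Proof.** Parts (a) and (b) follow from Theorems 1, 3 and 4, since the additive term $\varepsilon$ in Theorem 1 is negligible. Part (c) follows from Theorems 1 and 5 and the bound $Risk(S,\theta;\delta^{ou})\le\alpha(1-\alpha)M$. The last statement follows from monotonicity in $\varepsilon$ when $\gamma<1$, and from a diagonal choice of $\varepsilon_n$ when $\gamma=1$. ∎

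## 8. Concluding remarks

Theorem 3 holds at every model, including sparse ones. When $\gamma<1$, an edge test that uses sparsity to gain a fixed amount of power over the UMPU test must therefore have bias bounded away from zero at some other model.

The improving procedures are tuned to a chosen model, and we do not claim that they dominate $\delta^{ou}$. In Theorem 6 the limit in $n$ is taken first, so the theorem does not give numerical values at moderate sample sizes. Two questions remain open. One is the range of sequences $\varepsilon_n\to0$ for which the formula in part (b) stays valid. The other is the weakest edge that can be detected with a given bias when $n-p=o(n)$.
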